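# Stability of multi-cluster formations in undirected Hebbian oscillator networks at arbitrary plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which multi-cluster formations of a connected undirected Kuramoto network with Hebbian coupling are locally stable uniformly in the plasticity parameters and the cluster frequencies. The partition is assumed to satisfy the usual invariance conditions: frequencies and inter-cluster degrees agree within each cluster. Uniform stability then holds if and only if the Laplacian of the intra-cluster links strictly dominates that of the inter-cluster links on vectors with zero mean in every cluster. No smallness, time-scale separation or non-resonance is assumed, and the estimates of the basin and of the convergence rate are explicit. The proof rests on the exact incremental gain of a Hebbian link. For two internally connected clusters that strictly violate the criterion, we find parameters at which an invariant torus attracts nearby cluster motions but is unstable in the network. Finally, we treat dense stochastic block models, where the invariance conditions fail. With high probability, initially formed clusters persist for all plasticity parameters if every block has a larger internal than external limiting degree. They can break up if some block satisfies the reverse strict inequality.

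## I. Introduction

Groups of neurons that oscillate in phase are thought to support memory [1], and the synapses that hold such groups together are changed by the activity itself [2]. The same plasticity acts between the groups. A network that has formed several synchronized groups can therefore lose them through its own learning. Kuramoto networks with Hebbian coupling [3] are a minimal model of this situation; see [4] for a survey.

For static coupling, invariance and stability of clusters are studied in [5], [6]. Feketa, Schaum, and Meurer [7] developed the existence theory for adaptive networks. They constructed an invariant torus on which the clusters are synchronized and the inter-cluster weights oscillate. Their construction needs weak plasticity, and frequencies and inter-cluster degrees that agree within each cluster. They conjectured that stability is governed by the intra-cluster links, and they suggested differential dissipativity as a tool. In [8] they proved stability for sufficiently weak inter-cluster plasticity and asked for estimates of the admissible parameters and of the region of attraction.

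Frequency clusters of identical, globally coupled oscillators are analyzed in [9], [10], with emphasis on slow adaptation. Most other results concern phase-locked states. These include convergence theorems [11], [12], a reduction of the stability of equilibria to a static problem [13], phase and gain conditions at equilibria [14], and locking certificates [15]. Contraction of Hebbian neural networks under parameter restrictions is proved in [16]. In a multi-cluster state, however, the inter-cluster weights may keep changing sign along a motion that is not known explicitly.

We show that, for undirected graphs and the Hebbian rule, one number decides whether a formation satisfying the invariance conditions is locally stable uniformly in all parameters. This number is

$$q=\sup_x\frac{\sum_{\text{links between clusters}}a_{ij}(x_i-x_j)^2}{\sum_{\text{links inside clusters}}a_{ij}(x_i-x_j)^2},$$

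where $x\ne0$ has zero mean in every cluster. Uniform stability holds if and only if $q<1$. For this class of networks, the result gives the conjecture of [7] an exact form and supplies estimates of the kind requested in [8]. To our knowledge, no necessary and sufficient condition of this type was known.

The condition $q<1$ is a definiteness condition for a signed Laplacian, of the kind familiar from static networks with repulsive links [17]. The main step is to show that the memory of a Hebbian link makes it no more harmful than a static repulsive link of maximal strength. We do this with a storage function [18] whose metric depends on the weight. The passage from a differential to an incremental inequality is standard; see [19], [20].

Section II treats a single link and a pair of oscillators. Section III proves the criterion and describes how stability fails. Section IV applies the estimates to topology design, unequal frequencies, and random modular networks. Section V discusses the limits of the results.

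### Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\mathbf 1$ for the vector of ones, and $\mathcal T_m$ for the $m$-dimensional torus. Vectors indexed by links $\ell$ with gains $a_\ell>0$ carry the inner product $\langle y,z\rangle=\sum_\ell a_\ell y_\ell z_\ell$ and the corresponding norm. An asterisk denotes the adjoint. Phases are lifted to continuous real functions when needed.

## II. Dynamics of a Hebbian link

### A. Incremental gain

In a rescaled time $\tau$, a Hebbian link is the system

$$\frac{du}{d\tau}=\varepsilon(\cos\psi-u),\qquad f=u\sin\psi,\qquad \varepsilon>0. \tag{1}$$

The input $\psi$ is a continuous phase difference, the state $u\in[-1,1]$ is the normalized weight, and the output $f$ is the transmitted force. Let

$$\Phi(u)=\int_0^u e^{v^2/2}\,dv .$$

**Theorem 1.** *Any two solutions $(\psi,u,f)$ and $(\bar\psi,\bar u,\bar f)$ of (1) with $u,\bar u\in[-1,1]$ satisfy*

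$$(f-\bar f)^2+\frac1\varepsilon\frac{d}{d\tau}\big(\Phi(u)-\Phi(\bar u)\big)^2\le(\psi-\bar\psi)^2 . \tag{2}$$

*This remains true if $\varepsilon>0$ depends on time.*

*Proof.* In the coordinate $z=\Phi(u)$ we have $dz/d\tau=\varepsilon g$, where $g=e^{u^2/2}(\cos\psi-u)$. Put $\zeta=z-\bar z$ and $\xi=\psi-\bar\psi$. Let $df$ and $dg$ denote the derivatives of $f$ and $g$ along the segment from $(\bar z,\bar\psi)$ to $(z,\psi)$, parametrized by $[0,1]$. By Jensen's inequality it suffices to show that

$$R:=\xi^2-(df)^2-2\zeta\,dg\ge0$$

at each point of the segment.

At such a point write $s=\sin\psi$, $p=u\cos\psi$, $P=e^{u^2}$ and $y=\zeta e^{-u^2/2}$. Then

$$df=p\xi+sy,\qquad \zeta\,dg=P\big[(p-u^2-1)y^2-s\xi y\big],$$

and hence

$$R=(1-p^2)\xi^2+2s(P-p)\xi y+\big[2P(1+u^2-p)-s^2\big]y^2 .$$

By convexity, $\cosh v\le1+v$ on $[0,1]$. Taking $v=u^2$ gives $2P(1+u^2)\ge P^2+1$. Since $p^2+s^2\le1$, the coefficient of $y^2$ is at least $(P-p)^2$, and that of $\xi^2$ is at least $s^2$. Thus $R\ge(s\xi+(P-p)y)^2$. ∎

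The gain one in (2) is exact. For a constant input the output tends to $\frac12\sin2\psi$, which has slope $-1$ at $\psi=\pi/2$.

We also need two pointwise bounds. Let $\xi=\psi-\bar\psi$ and $y=u-\bar u$, and let $\varepsilon$ be constant. Variation of constants gives

$$|y(\tau)|\le e^{-\varepsilon\tau}|y(0)|+\int_0^\tau\varepsilon e^{-\varepsilon(\tau-s)}|\xi(s)|\,ds . \tag{3}$$

The function $\sin\psi_1\cos\psi_2=\frac12[\sin(\psi_1+\psi_2)+\sin(\psi_1-\psi_2)]$ is 1-Lipschitz in the maximum norm. Therefore

$$|f(\tau)-\bar f(\tau)|\le|y(0)|+\int\max\{|\xi(\tau)|,|\xi(s)|\}\,\varrho_\tau(ds). \tag{4}$$

Here the probability measure $\varrho_\tau$ has density $\varepsilon e^{-\varepsilon(\tau-s)}$ on $[0,\tau]$ and an atom of mass $e^{-\varepsilon\tau}$ at $\tau$.

### B. Two coupled oscillators

After scaling, the phase difference $\psi$ and the weight $h$ of two oscillators with detuning $\nu$ obey

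$$\dot\psi=\nu-h\sin\psi,\qquad \dot h=-\gamma h+\cos\psi . \tag{5}$$

The next lemma shows that an attracting motion can spend almost all its time near the worst phase differences $\pm\pi/2$.

**Lemma 1.** *For every $b_0<1$ there are $\nu,\gamma_0>0$ with the following property. For $0\le\gamma\le\gamma_0$, system (5) has a closed orbit in $\mathcal T_1\times\mathbb R$, depending smoothly on $\gamma$, on which $\dot\psi>0$ and the time average of $\sin^2\psi$ exceeds $b_0$. For $\gamma>0$ this orbit is exponentially attracting.*

*Proof.* For $\gamma=0$, differentiation shows that $H=e^{h^2/2}\sin\psi-\nu\Phi(h)$ is conserved. The odd function $F(h)=e^{-h^2/2}\Phi(h)$ satisfies $F'=1-hF$ and tends to zero at infinity. Let $h_*$ be the first positive zero of $F'$, so that $F(h_*)=1/h_*$.

For $\nu>h_*$, the level $H=0$ contains the closed curve

$$F(h)=\nu^{-1}\sin\psi,\qquad |h|<h_*,$$

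on which $\dot\psi=\nu F'(h)>0$. As $\nu\downarrow h_*$, this orbit approaches $(\pi/2,h_*)$, which is an equilibrium for $\nu=h_*$. Its period therefore tends to infinity. For each $s_0<1$, the time it spends in $|\sin\psi|\le s_0$ stays bounded, because $F'(h)$ is bounded away from zero there. Hence the average of $\sin^2\psi$ tends to one. Fix $\nu$ for which it exceeds $b_0$.

Let $P_\gamma$ be the transition map from $\psi=0$ to $\psi=\pi$ near $h=0$. Conservation of $H$ gives $P_0(h)=h$. By the implicit function theorem, $P_\gamma(h)=-h$ has a solution near zero for small $\gamma$. The symmetry $(\psi,h)\mapsto(\psi+\pi,-h)$ extends it to a closed orbit, of period $T$ say.

Since $h\cos\psi=h\dot h+\gamma h^2$, the nontrivial multiplier of this orbit is

$$\exp\int_0^T(-\gamma-h\cos\psi)\,dt=\exp\Big(-\gamma\int_0^T(1+h^2)\,dt\Big),$$

which is less than one for $\gamma>0$. ∎

### C. An auxiliary instability result

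An equilibrium or periodic orbit of a smooth vector field has a strong unstable manifold, even if it is not hyperbolic. This manifold is tangent to the unstable directions (together with the flow direction), and its points converge to the orbit in backward time [21]. We use the following immediate consequence.

**Lemma 2.** *Let an equilibrium or periodic orbit lie in a closed invariant submanifold $\mathcal W$. If its unstable subspace is not tangent to $\mathcal W$, then some point outside $\mathcal W$ converges to the orbit as $t\to-\infty$.*

## III. Stability of multi-cluster formations

### A. Main result

Let $\mathbb G$ be a connected undirected graph on $\{1,\dots,N\}$ with gains $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its links are the pairs with $a_{ij}>0$. We consider

$$\begin{aligned}\dot\theta_i&=w_i+\sum_{j=1}^Na_{ij}k_{ij}\sin(\theta_j-\theta_i),\\ \dot k_{ij}&=-\gamma k_{ij}+\mu\cos(\theta_j-\theta_i),\end{aligned} \tag{6}$$

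with $\gamma,\mu>0$, and we put $\kappa=\mu/\gamma$. The states with $k_{ij}=k_{ji}$ and $|k_{ij}|\le\kappa$ form a forward invariant, globally attracting set. All initial states are taken in this set.

Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$, $1<m<N$, be a partition into clusters of sizes $n_s$. Put $\deg_r(i)=\sum_{j\in\mathcal P_r}a_{ij}$, and let $c_{sr}$ be the mean of $\deg_r(i)$ over $i\in\mathcal P_s$. The invariance conditions of [5], [7] are:

- **(A1)** $w_i=w_j$ whenever $i$ and $j$ lie in the same cluster;
- **(A2)** $\deg_r(i)=c_{sr}$ for all $i\in\mathcal P_s$ and $r\ne s$.

The *formation* $\mathcal S$ is the set of states in which the phases agree within each cluster, the intra-cluster weights equal $\kappa$, and each inter-cluster weight depends only on the two clusters it joins. Under (A1) and (A2), $\mathcal S$ is forward invariant for all $\gamma,\mu$. It contains the torus of [7] whenever that torus exists. Let $d(t)$ be the distance of a solution from $\mathcal S$ in the maximum norm of $(\theta,k/\kappa)$.

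**Definition 1.** The formation is *absolutely stable* if there are $C,\rho_0>0$, depending only on $\mathbb G$ and $\mathcal P$, with the following property. For all $\gamma,\mu>0$ and all $w$ satisfying (A1), every solution with $d(0)\le\rho_0$ satisfies $d(t)\le Cd(0)$ for $t\ge0$, and $d(t)\to0$.

Let $L_{in}$ and $L_{out}$ be the Laplacians of the intra-cluster and inter-cluster links. Let $\mathcal X\subset\mathbb R^N$ consist of the vectors with zero sum over every cluster. Define

$$q=\sup_{x\in\mathcal X\setminus\{0\}}\frac{x^\top L_{out}x}{x^\top L_{in}x}\in[0,\infty],\qquad \lambda=\min_{x\in\mathcal X\setminus\{0\}}\frac{x^\top L_{in}x}{\|x\|^2}.$$

Since $\mathbb G$ is connected, the two quadratic forms never vanish together. Thus $q<\infty$ exactly when every cluster is internally connected, and then $\lambda>0$.

**Theorem 2.** *Let (A2) hold. The formation of the network (6) is absolutely stable if and only if $q<1$. In this case $d(0)\le\rho_0$ implies*

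$$d(t)\le Ce^{-\sigma t}d(0),\qquad \sigma=\frac{1-q}{16}\min\{\gamma,\kappa\lambda\}. \tag{7}$$

*Estimate (7) also holds for continuous time-varying frequencies satisfying (A1).*

Failure of a uniform bound does not by itself mean instability at given parameters. The next theorem gives such instability in three cases. The *cluster graph* has one node per cluster and a link wherever $c_{sr}>0$, $s\ne r$. The inter-cluster gains are *block-constant* if, for $s\ne r$, the gain $a_{ij}$ is the same for all $i\in\mathcal P_s$ and $j\in\mathcal P_r$.

**Theorem 3.** *Let (A2) hold and let $q>1$.*

*(a) Suppose that the cluster graph is bipartite or that the inter-cluster gains are block-constant. Then for $w=0$ and every $\gamma,\mu>0$, the set $\mathcal S$ is Lyapunov unstable.*

*(b) Suppose that $m=2$ and $q<\infty$. Then there is a nonempty open set of plasticity parameters and cluster frequencies for which $\mathcal S$ contains an invariant two-torus on which the clusters drift against each other. This torus is exponentially attracting within $\mathcal S$, but both the torus and $\mathcal S$ are Lyapunov unstable in (6).*

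**Remark 1.** Three features of the criterion are worth noting.

- It has no counterpart of the smallness condition (A3) of [7], and it places no restriction on the motion within $\mathcal S$.
- Among graphs satisfying (A2), adding intra-cluster links or removing inter-cluster links never increases $q$.
- In [8], intra-cluster links have their own plasticity $\tilde\mu$. This amounts to multiplying their gains by $\tilde\mu/\mu$, and the criterion becomes $q\mu<\tilde\mu$.

### B. Proof of Theorem 2

We compare a solution with the state obtained by averaging its phases over the clusters. Theorem 1 bounds the effect of the inter-cluster links on the error, and this gives sufficiency. Necessity is obtained in the limit of frozen weights.

Orient every link $\ell=(i,j)$ and put $(D\theta)_\ell=\theta_j-\theta_i$. The restrictions of $D$ to the two kinds of links satisfy $L_{in}=D_{in}^*D_{in}$ and $L_{out}=D_{out}^*D_{out}$. With

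$$\tau=\kappa t,\qquad u=k/\kappa,\qquad \omega=w/\kappa,\qquad \varepsilon=\gamma^2/\mu,$$

system (6) becomes

$$\frac{d\theta}{d\tau}=\omega-D^*f, \tag{8}$$

where each $f_\ell$ is the output of (1) for the input $(D\theta)_\ell$.

Let $\Pi$ be the orthogonal projector onto $\mathcal X$, and put $x=\Pi\theta$ and $\bar\theta=\theta-x$. Choose the normalized weights $\bar u(0)$ of any point of $\mathcal S$. Let $\bar u,\bar f$ solve (1) for the inputs $D\bar\theta$. Then $(\bar\theta,\kappa\bar u)\in\mathcal S$ at all times. On the inter-cluster links put $y=u-\bar u$ and $\xi=D_{out}x$. Then

$$\frac{dx}{d\tau}=\phi-\Pi D^*(f-\bar f),\qquad \phi=\Pi(\omega-D^*\bar f), \tag{9}$$

and $\bar f$ vanishes on intra-cluster links. For $i\in\mathcal P_s$,

$$|\phi_i|\le\Delta_i:=\sup_\tau|(\Pi\omega)_i|+\sum_{r\ne s}|\deg_r(i)-c_{sr}| .$$

Put

$$\Delta^2=\sum_i\Delta_i^2,\qquad E_0^2=\|x(0)\|^2+\|y(0)\|^2/\lambda .$$

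Under (A1) and (A2) we have $\Delta=0$. The following estimate assumes neither condition and allows time-varying frequencies.

**Proposition 1.** *Let $q<1$ and $\delta=(1-q)/2$. Suppose that $u_\ell(0)\ge1-\delta/2$ on all intra-cluster links. Then*

$$\|x\|\le\frac{7E_0}{1-q}\,e^{-\sigma t}+\frac{17\Delta}{(1-q)^2\lambda} \tag{10}$$

*as long as $(x_i-x_j)^2\le\delta$ on all intra-cluster links. If the right-hand side at $t=0$ is smaller than $\frac12\sqrt{1-q}$, then (10) holds for all $t\ge0$.*

The proof remains valid if $q$ is replaced by an upper bound below one and $\lambda$ by a positive lower bound.

*Proof.* On an intra-cluster link $\cos(x_i-x_j)\ge1-\delta/2$, so $u_\ell$ stays at least $1-\delta/2$. Hence

$$u_\ell\,\frac{\sin(x_i-x_j)}{x_i-x_j}\ge\Big(1-\frac\delta2\Big)\Big(1-\frac\delta6\Big)\ge1-\delta=q+\delta . \tag{11}$$

Write $X=\|x\|^2$ and $Q=x^\top L_{in}x$, so that $Q\ge\lambda X$ and $\|\xi\|^2\le qQ$. From (9) and (11),

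$$\frac{dX}{d\tau}\le-2(q+\delta)Q+2\|\xi\|\,\|(f-\bar f)_{out}\|+2\Delta\sqrt{Q/\lambda}. \tag{12}$$

Let $S=\sum a_\ell(\Phi(u_\ell)-\Phi(\bar u_\ell))^2$, summed over the inter-cluster links. Then $\|y\|^2\le S\le e\|y\|^2$. Theorem 1 and (1) give

$$2\|\xi\|\,\|(f-\bar f)_{out}\|+\frac1\varepsilon\frac{dS}{d\tau}\le2\|\xi\|^2,\qquad \frac1\varepsilon\frac{d}{d\tau}\|y\|^2\le Q-\|y\|^2 .$$

Therefore $V=X+(S+\delta\|y\|^2)/\varepsilon$ satisfies

$$\frac{dV}{d\tau}\le-\delta Q-\delta\|y\|^2+2\Delta\sqrt{Q/\lambda}\le-\frac\delta2Q-\delta\|y\|^2+\frac{2\Delta^2}{\delta\lambda}.$$

Moreover, $X+\|y\|^2/\varepsilon\le V\le X+4\|y\|^2/\varepsilon$. Put

$$U=\min\{1,\varepsilon/\lambda\}\,V,\qquad \chi=\frac\delta4\min\{\lambda,\varepsilon\}.$$

Then $U(0)\le4E_0^2$ and

$$\frac{dU}{d\tau}\le-\chi\Big(U-\frac{8\Delta^2}{\delta^2\lambda^2}\Big). \tag{13}$$

Thus $U\le4E_0^2e^{-\chi\tau}+8\Delta^2/(\delta\lambda)^2$.

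If $\varepsilon\ge\lambda$, then $X\le U$. If $\varepsilon<\lambda$, then $\|y\|^2\le\lambda U$. In that case we insert $\|(f-\bar f)_{out}\|\le\|\xi\|+\|y\|$ into (12) and obtain

$$\frac{dX}{d\tau}\le-2\delta Q+2\sqrt Q\Big(\|y\|+\frac{\Delta}{\sqrt\lambda}\Big)\le-\delta\lambda X+\frac{2\lambda}{\delta}\Big(U+\frac{\Delta^2}{\lambda^2}\Big). \tag{14}$$

We integrate (14), using $\chi\le\delta\lambda/4$ and $\delta\le1/2$. In both cases,

$$X\le\frac{11}{\delta^2}E_0^2e^{-\chi\tau}+\frac{17\Delta^2}{\delta^4\lambda^2}.$$

Since $\chi\tau=2\sigma t$, this implies (10). The last assertion follows by continuity from $(x_i-x_j)^2\le2X<\delta$. ∎

*Sufficiency.* Let $q<1$. Choose $\bar u(0)$ and the lifts of the phases from a point of $\mathcal S$ nearest to the initial state. Then $E_0\le C_1d(0)$, with $C_1$ depending only on $\mathbb G$ and $\mathcal P$. For small $\rho_0$, Proposition 1 applies for all time with $\Delta=0$. Since $\sigma\le\gamma/16$, estimate (3) transfers the decay of $x$ to all weights with a uniform constant. This proves (7).

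*Necessity.* Let $q\ge1$. There is a unit vector $v_0\in\mathcal X$ with

$$c_0:=v_0^\top L_{out}v_0\ge v_0^\top L_{in}v_0,$$

and $c_0>0$ by connectivity. Suppose that the formation is absolutely stable, and take $w=0$. The bound $d\le Cd(0)$ holds for (8) with every $\varepsilon>0$. By continuous dependence it also holds for $\varepsilon=0$, when the weights are frozen.

For a small $\rho>0$, freeze the intra-cluster weights at $u=1-\rho$ and the inter-cluster weights at $u=-1$. Uniformly in $\rho$,

$$\frac{d\theta}{d\tau}=J\theta+O(\|\theta\|^3),\qquad J=L_{out}-(1-\rho)L_{in}.$$

By (A2), the symmetric matrix $J$ leaves $\mathcal X^\perp$ invariant, and hence also $\mathcal X$. Since $v_0^\top Jv_0\ge c_0\rho$, it has a unit eigenvector $v\in\mathcal X$ with eigenvalue at least $c_0\rho$. On $\mathcal Z=\mathcal X^\perp\cap\mathbf 1^\perp$ it equals $L_{out}$ and is positive definite.

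Consider the solutions with $\theta(0)=\rho v+z$, where $z\in\mathcal Z$ and $\|z\|\le\rho$. The sum of the phases is conserved, so $\bar\theta\in\mathcal Z$. These solutions have $d(0)\le\rho$, so $\|x\|\le C_2\rho$ at all times. Consequently, for small $\rho$, the derivative of $\|\bar\theta\|^2$ is positive whenever $\|\bar\theta\|=\rho$.

If every one of these solutions reached the sphere $\|\bar\theta\|=\rho$, the first hitting point would define a continuous retraction of a ball onto its boundary. No such retraction exists, so one solution satisfies $\|\theta\|\le(C_2+1)\rho$ forever. Along it, $v^\top x(0)=\rho$ and

$$\frac{d}{d\tau}v^\top x\ge c_0\rho\,v^\top x-O(\rho^3)$$

while $v^\top x\ge0$. For small $\rho$ this forces $v^\top x\to\infty$, a contradiction. ∎

**Remark 2.** The learning rule plays no role at $\varepsilon=0$. If the cluster graph is bipartite, shifting one side by $\pi$ replaces the inter-cluster weights $-1$ by $+1$. Any $C^1$ rule $\Gamma$ with $\Gamma(0)=1$, used in place of the cosine, produces this value between clusters that are in phase. For such graphs the uniform bound therefore fails at $q\ge1$ for all these rules, and none of them improves on the Hebbian threshold.

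### C. Proof of Theorem 3

We apply Lemma 2 to the invariant manifold $\mathcal W\supset\mathcal S$ obtained by dropping the bounds on the inter-cluster weights. The solution given by the lemma is bounded in backward time, so its weights satisfy $|k_{ij}|\le\kappa$. It thus provides admissible initial states, arbitrarily close to the orbit, that reach a fixed distance from $\mathcal S$. It remains to find an unstable direction that is not tangent to $\mathcal W$.

*(a)* Give every cluster the phase $0$ or $\pi/2$, and put $\psi=D\theta$ and $u=\cos\psi$. This is an equilibrium in $\mathcal S$. With $x$ and $y$ now denoting variations of all phases and weights, the linearization is

$$\frac{dx}{d\tau}=-D^*(\cos^2\psi\,Dx+\sin\psi\,y),\qquad \frac{dy}{d\tau}=-\varepsilon(\sin\psi\,Dx+y),$$

where products are taken linkwise. It is self-adjoint for the norm $(\|x\|^2+\|y\|^2/\varepsilon)^{1/2}$. Hence it preserves the orthogonal complement of the tangent space of $\mathcal W$.

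For $x\in\mathcal X$, condition (A2) gives $\sum_{i\in\mathcal P_s,\,j\in\mathcal P_r}a_{ij}(x_j-x_i)=0$. So the vector $(x,-\sin\psi\,Dx)$ lies in that complement. As in the reduction of [13], the quadratic form of the linearization on this vector equals

$$-\sum_\ell a_\ell\cos(2\psi_\ell)\,(Dx)_\ell^2 . \tag{15}$$

If the cluster graph is bipartite, give its two sides different phases. Then (15) equals $x^\top(L_{out}-L_{in})x$, which is positive for some $x\in\mathcal X$.

If the gains are block-constant, both quadratic forms split on $\mathcal X$ into sums over the clusters. So $x^\top(L_{out}-L_{in})x>0$ for some $x\in\mathcal X$ supported in one cluster. Give this cluster the phase $\pi/2$ and all others the phase $0$. Then (15) is again positive.

In both cases the linearization has a positive eigenvalue on the complement.

*(b)* Put $c=c_{12}+c_{21}$ and $\mu=1/c$. On $\mathcal S$, the difference $\psi$ of the cluster phases and the scaled inter-cluster weight $h=ck$ obey (5). Take the orbit of Lemma 1 with $b_0\in(1/q,1)$. Together with the common rotation of all phases, it forms a torus that is attracting within $\mathcal S$. We factor out this rotation. Let $T$ be the period and $b>b_0$ the average of $\sin^2\psi$.

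Orient all inter-cluster links from $\mathcal P_1$ to $\mathcal P_2$, and put $\mathcal Y=D_{out}\mathcal X$. By (A2), the space $\mathcal X\times\mathcal Y$ is orthogonal to $\mathcal W$ and invariant under the variational equation of (6), which reads

$$\dot x=-(\kappa L_{in}+k\cos\psi\,L_{out})x-\sin\psi\,D_{out}^*y,\qquad \dot y=-\gamma y-\mu\sin\psi\,D_{out}x .$$

The operator $M=D_{out}L_{in}^{-1}D_{out}^*$ on $\mathcal Y$ is self-adjoint, with largest eigenvalue $q$. In the variable $z=\kappa x+\sin\psi\,L_{in}^{-1}D_{out}^*y$ the equation becomes

$$\dot z=-\kappa L_{in}z+O(\|z\|+\|y\|),\qquad \dot y=\gamma(\sin^2\psi\,M-I)y-\gamma\sin\psi\,D_{out}z,$$

uniformly as $\gamma\to0$.

Solutions with unit initial data are uniformly bounded on $[0,T]$ by Gronwall's inequality. Since $\kappa=\mu/\gamma$, they satisfy $\|z(t)\|\le e^{-\kappa\lambda t}+O(\gamma)$, and so $\gamma\int_0^T\|z\|\,dt=O(\gamma^2)$. The monodromy operator in the variables $(z,y)$ is therefore $G+O(\gamma^2)$, where

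$$G=\begin{pmatrix}O(\gamma)&O(\gamma)\\0&e^{\gamma T(bM-I)}\end{pmatrix}.$$

Consider the circle of radius $\gamma^{3/2}$ around the eigenvalue $e^{\gamma T(bq-1)}$. The lower diagonal block is self-adjoint, so the resolvent of $G$ is $O(\gamma^{-3/2})$ on this circle. A perturbation of size $O(\gamma^2)$ thus leaves an eigenvalue inside it. Since $bq>b_0q>1$, this multiplier has modulus greater than one for small $\gamma>0$.

The attracting orbit and the unstable multiplier persist under small changes of all parameters. ∎

### D. Examples

The first example in [7] is the complete graph on five nodes with the clusters $\{1,2,3\}$ and $\{4,5\}$. Here $q=\max\{2/3,\,3/2\}=3/2$. The simulations in [7] indicate stability at weak plasticity. By Theorem 3(b), the same network has an unstable oscillating torus at other parameter values. Doubling the single gain $a_{45}$ gives $q=3/4$ and makes the formation absolutely stable.

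Next, let $\mathbb H$ be any connected graph with at least two nodes and largest Laplacian eigenvalue $\Lambda$. Take $n$ copies of $\mathbb H$ and join the $n$ copies of each node into a clique with unit gains. With the cliques as clusters, $q=\Lambda/n$, and the dynamics on $\mathcal S$ are those of the network (6) on $\mathbb H$. For $n>\Lambda$, every motion of that network, at every parameter value, is therefore a cluster motion of an absolutely stable formation.

## IV. Topology design and robustness

### A. Design of the intra-cluster links

For a cluster with $n_s\ge2$, let $\lambda_s$ be the algebraic connectivity of its induced subgraph, and let $c_s=\sum_{r\ne s}c_{sr}$ be its external degree.

**Corollary 1.** *Let (A2) hold. Absolute stability requires $\lambda_s>c_s$ for every cluster with $n_s\ge2$. This condition is sufficient if the inter-cluster gains are block-constant. In general, $\lambda_s>2c_s$ for all such clusters is sufficient.*

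*Proof.* For $x\in\mathcal X$ supported in $\mathcal P_s$ we have $x^\top L_{out}x=c_s\|x\|^2$. Hence $q\ge\max_sc_s/\lambda_s$, with equality in the block-constant case. The inequality $(x_i-x_j)^2\le2x_i^2+2x_j^2$ gives $q\le2\max_sc_s/\lambda_s$. Now apply Theorem 2. ∎

The cost of stability per node is thus independent of the cluster sizes and of all dynamic parameters. For fixed even $b\ge4$ and all large $n$, there are $b$-regular graphs on $n$ nodes with algebraic connectivity at least $b-2\sqrt{b-1}-o(1)$ [22]. So internal degree $2c_s+O(1+\sqrt{c_s})$ suffices for large clusters. Conversely, the trace of the cluster Laplacian is at least $(n_s-1)\lambda_s$, so the mean internal degree must exceed $c_s(1-1/n_s)$.

### B. Unequal frequencies within clusters

The closing discussion of [7] raises the question whether plasticity can make (A1) unnecessary. For $\gamma>0$, Proposition 1 bounds the remaining error by a multiple of $\|\Pi w\|/\kappa$. Without forgetting, the error tends to zero.

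**Corollary 2.** *Let (A2) hold, let $q<1$, and consider (6) with $\gamma=0$, $\mu>0$ and arbitrary $w\in\mathbb R^N$. There are $\rho,\kappa_*>0$ with the following property. Suppose that $\kappa_0\ge\kappa_*$, $|k_{ij}(0)|\le\kappa_0$ and $d(0)\le\rho$, where $\mathcal S$ and $d$ are defined with $\kappa_0$ in place of $\kappa$. Then $\theta_i(t)-\theta_j(t)\to0$ within every cluster.*

*Proof.* Put $\kappa(t)=\kappa_0+\mu t$, $u=k/\kappa(t)$ and $d\tau=\kappa(t)\,dt$. This gives (8) with the decreasing rate $\varepsilon=\mu/\kappa(t)^2$, which is below $\lambda$ for large $\kappa_0$.

The derivative of $U=(\varepsilon X+S+\delta\|y\|^2)/\lambda$ acquires only the nonpositive term $(d\varepsilon/d\tau)X/\lambda$. Hence (13) and (14) hold with $\Delta=\|\Pi w\|/\kappa(t)$. They yield (10) with the initial value of $\Delta$ and without the exponential factor. For small $\rho$ and large $\kappa_*$ they therefore hold for all time.

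Finally, $\Delta\to0$ and $\int\varepsilon\,d\tau=\int\mu\,dt/\kappa(t)=\infty$. So (13) gives $U\to0$, and then (14) gives $X\to0$. ∎

### C. Random modular networks

Fix $m\ge2$ and let $n_s/N\to g_s>0$. Join $i\in\mathcal P_s$ and $j\in\mathcal P_r$ by a link of unit gain, independently with fixed probabilities $p_{sr}=p_{rs}$, where $p_{ss}>0$. Such graphs typically violate (A2). Put

$$\alpha_s=g_sp_{ss},\qquad \beta_s=\sum_{r\ne s}g_rp_{sr},\qquad q_*=\max_s\beta_s/\alpha_s .$$

The inequality $q_*<1$ says that, asymptotically, every block is a community in the strong sense of [23].

**Theorem 4.** *(a) Let $q_*<1$. For every $\eta>0$ there is $\rho>0$ such that the following holds with probability tending to one as $N\to\infty$. For all $\gamma,\mu>0$ and all frequencies with $|w_i-w_j|\le\rho\kappa N$ within blocks, every solution with $d(0)\le\rho$ satisfies $d(t)\le\eta$ for all $t\ge0$.*

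*(b) Let $q_*>1$, $w=0$ and $\mu=\mu_0/N$, with any fixed $\gamma,\mu_0>0$. There is $\eta>0$ such that for every $\rho>0$, with probability tending to one, some solution with $d(0)\le\rho$ reaches $d(t)>\eta$.*

*Proof.* *(a)* By Hoeffding's inequality, with probability tending to one, $\deg_r(i)=Ng_rp_{sr}+o(N)$ uniformly in $i\in\mathcal P_s$. Let $A$ be the intra-cluster or the inter-cluster adjacency matrix. Then $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(N^3)$, so the operator norm of $A-\mathbb EA$ is $o(N)$ in probability.

Thus, on $\mathcal X$ and up to errors $o(N)\|x\|^2$, the forms $L_{in}$ and $L_{out}$ are

$$N\sum_s\alpha_s\sum_{i\in\mathcal P_s}x_i^2\qquad\text{and}\qquad N\sum_s\beta_s\sum_{i\in\mathcal P_s}x_i^2 .$$

We may therefore use Proposition 1 with a fixed $q\in(q_*,1)$ and $\lambda=\frac N2\min_s\alpha_s$. Below, $C$ denotes constants that depend only on $q$ and the block model.

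Let $\eta_1=\min\{\eta,\sqrt\delta\}/2$, and take $\rho<\min\{\eta_1,\delta\}/2$. Starting from a nearest point of $\mathcal S$, we have $\|x(0)\|_\infty\le2\rho$ and $|y_\ell(0)|\le\rho$. For large $N$ we also have $\Delta_i\le2\rho N$. As long as $\|x\|_\infty\le\eta_1$, Proposition 1 gives $\|x\|\le C\rho\sqrt N$, and hence

$$\sum_j|x_j|\le C\rho N . \tag{16}$$

Suppose that $\|x\|_\infty$ reaches $\eta_1$ for the first time at a node $i\in\mathcal P_s$. We treat the case $x_i=\eta_1$; the other sign is symmetric. The terms of (9) are bounded as follows.

- By (11) and (16), the intra-cluster links at $i$ contribute at most $-(1-\delta)\eta_1\deg_s(i)+C\rho N$.
- For an inter-cluster link $\{i,j\}$, the maximum in (4) is at most $\eta_1$ plus the values of $|x_j|$ at the two times involved. By (16), these links together contribute at most $\eta_1\sum_{r\ne s}\deg_r(i)+C\rho N$.
- The projector $\Pi$ subtracts the block mean of the forces. The intra-cluster forces cancel in this mean. The others contribute at most $C\rho N$, by (4) and (16).
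- Finally, $|\phi_i|\le2\rho N$.

Altogether,

$$\frac{dx_i}{d\tau}\le-N\eta_1\big[(1-\delta)\alpha_s-\beta_s-o(1)\big]+C\rho N .$$

Since $1-\delta>q_*$, this is negative for small $\rho$ and large $N$, which contradicts the choice of the time. Thus $\|x\|_\infty<\eta_1$ forever. By (3), $|u_\ell-\bar u_\ell|\le2\eta_1$ on all links, so $d(t)\le\eta$.

*(b)* Choose $s$ with $\beta_s>\alpha_s$, and split $\mathcal P_s$ into two groups whose sizes differ by at most one. This gives $m+1$ groups, with limiting fractions $\tilde g_a$ and link probabilities $\tilde p_{ab}$. With $K=\mu_0/\gamma$, consider

$$\dot\vartheta_a=K\sum_b\tilde g_b\tilde p_{ab}v_{ab}\sin(\vartheta_b-\vartheta_a),\qquad \dot v_{ab}=\gamma\big(\cos(\vartheta_b-\vartheta_a)-v_{ab}\big). \tag{17}$$

This system has an equilibrium with both halves at phase $\pi/2$ and all other groups at phase $0$. Perturb the phases of the halves by $\pm x$ and their weights to the other groups by $\pm y$. These perturbations form an invariant subspace of the linearization, on which

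$$\dot x=-K(\alpha_sx+\beta_sy),\qquad \dot y=-\gamma(x+y).$$

The determinant $K\gamma(\alpha_s-\beta_s)$ is negative, so there is an unstable eigenvector, and it has $x\ne0$. The unstable manifold therefore contains a point at which the phases of the halves differ by some small $4\eta>0$. For every $\rho>0$, a solution of (17) with $|v_{ab}|\le1$ starts within $\rho$ of the equilibrium and reaches this point at a finite time $T$.

Assign this solution to the nodes and links of the random graph according to their groups. In the variables $(\theta,u)$ it solves the weight equations of (6) exactly. By Hoeffding's inequality, with probability tending to one, it solves the phase equations up to a uniform error $o(1)$. On $|u_\ell|\le1$, the vector field of (6) is Lipschitz in the maximum norm with a constant independent of $N$. By Gronwall's inequality, the true solution with the same initial state satisfies $d(T)\ge2\eta-o(1)$. ∎

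## V. Discussion and outlook

For connected undirected Hebbian networks satisfying (A1) and (A2), local stability of a formation uniformly in the parameters is a property of the graph alone, namely $q<1$. The underlying estimate is robust to violations of both invariance conditions. In dense block models it gives a threshold at equality of the internal and external degrees.

These results are local, and they concern the stability of $\mathcal S$ rather than that of a particular motion within it. A formation with $q\ge1$ may still be stable for particular parameters. Outside the cases of Theorem 3, we have proved only that the uniform bound fails. Sparse block models and the borderline value $q_*=1$ are not covered.

Theorem 1 concerns a single link and applies unchanged to directed networks. Whether it leads to a necessary and sufficient condition for them remains open.
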